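# Exact optimality of score-based change detection with surrogate scores and the log-Sobolev inequality

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Score-based algorithms for quickest change detection replace the log-likelihood ratio by a multiple $\lambda$ of a difference of Hyvärinen scores, and they are generally suboptimal. We study what these algorithms can achieve when a surrogate is supplied in place of the true post-change score. The observations are i.i.d. before and after the change, with smooth positive densities on $\mathbb R^d$ and finite Kullback-Leibler divergence. We show that a surrogate turning the score-based Shiryaev algorithm into the exact Bayes rule exists for every change if and only if the pre-change density satisfies a log-Sobolev inequality. The surrogate comes from a positive solution of a Schrödinger equation and need not be integrable. If the inequality fails, there is a change for which no surrogate with finite positive drift is even first-order optimal. For every pair of densities and every $\lambda$, we also find the best drift compatible with the usual false-alarm calibration. It is the convex envelope of the minimum of the Kullback-Leibler divergence and $\lambda$ times the Fisher divergence. The results concern attainable delay, not computational cost.

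**KEYWORDS** Fisher divergence; Hyvärinen score; log-Sobolev inequality; Schrödinger operator; Shiryaev algorithm

## 1. INTRODUCTION

The optimal algorithms of quickest change detection accumulate the log-likelihood ratio between the post-change density $f_1$ and the pre-change density $f_0$ (Shiryaev 1963; Moustakides 1986). This ratio involves normalizing constants, which are often unavailable for high-dimensional models. Wu et al. (2024) replaced it by a multiple $\lambda$ of a difference of Hyvärinen scores (Hyvärinen 2005), which involves only derivatives of the log densities. Banerjee and Tarokh (2024) developed the Bayesian version. In their delay formula, $\lambda$ times the Fisher divergence takes the place of the Kullback-Leibler divergence. They observe that the two quantities agree for a Gaussian mean shift, and that score-based methods are suboptimal in general.

This leaves open whether the loss is inherent in the Hyvärinen score. The score-based algorithm takes two scores as input. Its false-alarm analysis does not require the second to be the true post-change score, so that input can be treated as a design variable. We call it a *surrogate*.

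In this article, we determine the exact power of the resulting family of algorithms. Throughout, the densities are smooth and positive, the Kullback-Leibler divergence is finite, and the change point is geometric.

1. The score-based increment can be made *equal* to the log-likelihood ratio for every $f_1$ if and only if $f_0$ satisfies a log-Sobolev inequality. The algorithm is then exactly Bayes optimal. Without the inequality, some $f_1$ defeats every surrogate with finite positive drift, already to first order and whatever the threshold (Theorem 5.2).
2. For every $f_0$, $f_1$ and $\lambda$, the best drift of a calibrated score-based increment is given by an explicit variational formula (Theorem 6.1). Its worst-case ratio to the Kullback-Leibler divergence is exactly $\min\{1,\lambda/\Lambda\}$, where $\Lambda$ is the log-Sobolev constant of $f_0$. For the calibrated algorithm that uses the true score, this worst-case ratio is zero for every $f_0$.
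3. For every $f_0$, there is a weighted Hyvärinen score with which every $f_1$ has an exact surrogate (Theorem 8.1).

The article is organized as follows. Section 2 gives the model, earlier work and analytic tools. Section 3 identifies all score-based increments, and Section 4 analyzes their false alarms and delay. Section 5 characterizes exact optimality. Section 6 finds the best delay for a given $\lambda$. Section 7 treats Gaussian examples, and Section 8 treats weighted scores.

## 2. BACKGROUND AND MOTIVATION

Let $f_0$ be a positive $C^\infty$ density on $\mathbb R^d$. By a *change* we mean a positive $C^\infty$ density $f_1\ne f_0$ whose Kullback-Leibler divergence $D_1:=D(f_1\|f_0)$ is finite. We write
$$h=\log (f_1/f_0).$$
Given the change point $\nu$, the observations $X_n$ are independent, with density $f_0$ for $n<\nu$ and $f_1$ for $n\ge\nu$. The prior is $\mathsf P(\nu=n)=\rho(1-\rho)^{n-1}$ with $0<\rho<1$, and we put $r=|\log(1-\rho)|$. The law with a change at time $k$ is $\mathsf P_k$, and $\mathsf P_\infty$ is the law with no change. Thus $\mathsf E_\infty$ and $\mathsf E_1$ average a function of one observation under $f_0$ and $f_1$, respectively. For a stopping time $\tau$, let
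$$\mathrm{PFA}(\tau)=\mathsf P(\tau<\nu)=\mathsf E_\infty[(1-\rho)^\tau],\qquad \mathrm{ADD}(\tau)=\mathsf E[(\tau-\nu)^+].$$

A continuous function $Z$, called the *increment*, defines the algorithm
$$S_n=\frac{S_{n-1}+\rho}{1-\rho}\,e^{Z(X_n)},\quad S_0=0,\qquad \tau_A=\min\{n\ge1:S_n\ge A\}. \tag{2.1}$$
The choice $Z=h$ gives the Shiryaev algorithm. If $A$ makes its PFA equal to $\alpha$, it minimizes ADD among all stopping times with $\mathrm{PFA}\le\alpha$ (Shiryaev 1963; Tartakovsky, Nikiforov, and Basseville 2014). As $\alpha\to0$, the minimal delay is
$$\frac{|\log\alpha|}{D_1+r}\,(1+o(1)) \tag{2.2}$$
(Tartakovsky and Veeravalli 2005).

The Hyvärinen score of a smooth positive function $g$ is
$$\mathcal S_H(x,g)=\tfrac12\|\nabla\log g(x)\|^2+\Delta\log g(x).$$
Banerjee and Tarokh (2024) use (2.1) with the *plug-in* increment $\lambda(\mathcal S_H(x,f_0)-\mathcal S_H(x,f_1))$. Under their regularity conditions, its post-change drift is $\lambda\,\mathbb D_F(f_1\|f_0)$, where
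$$\mathbb D_F(q\|f_0)=\tfrac12\int q\,\|\nabla\log q-\nabla\log f_0\|^2dx$$
is the Fisher divergence. Three approaches to closing the gap between this drift and $D_1$ have been studied.

1. *Matrix weights.* Moushegian, Banerjee, and Tarokh (2026) keep the true scores and weight them by a matrix function. They recover the log-likelihood ratio for special pairs of densities, and show that no weight does so for some other pairs.
2. *Simulation.* Adibi et al. (2025) approach the optimal delay using many calls to an estimator of the log ratio of the normalizing constants. Dombowsky, Engelhardt, and Ramdas (2026) normalize a test statistic by simulating from the null.
3. *Added noise.* Adibi et al. (2026) integrate Hyvärinen differences over noise levels. The drift becomes proportional to a Kullback-Leibler divergence, but the delay retains a calibration factor.

Wu et al. (2023) do replace $f_1$ by another density, a least favorable one, but their aim is robustness. The closest result in spirit is that of Koehler, Heckett, and Risteski (2023), who relate the efficiency of score-matching *estimation* to isoperimetric constants. The connection between log-Sobolev inequalities and lower bounds for Schrödinger operators goes back to Federbush (1969) and Gross (1975).

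We use the following notation:
$$\langle F\rangle=\int Ff_0\,dx,\qquad \mathcal E(\varphi)=2\langle\|\nabla\varphi\|^2\rangle,\qquad \mathrm{Ent}(a)=\langle a\log a\rangle-\langle a\rangle\log\langle a\rangle ,$$
and $\mathrm{Var}(\varphi)=\langle\varphi^2\rangle-\langle\varphi\rangle^2$. Let $H$ be the Sobolev space of functions with $\langle\varphi^2\rangle+\mathcal E(\varphi)<\infty$. By cutting off and mollifying, $C_c^\infty$ is dense in $H$. If $q=\varphi^2f_0$ is a density and $\varphi\ge0$, then $D(q\|f_0)=\mathrm{Ent}(\varphi^2)$ and $\mathbb D_F(q\|f_0)=\mathcal E(\varphi)$. The latter is taken to be infinite when $\varphi\notin H$.

The *log-Sobolev constant* $\Lambda\in(0,\infty]$ of $f_0$ is the smallest constant such that
$$\mathrm{Ent}(\varphi^2)\le\Lambda\,\mathcal E(\varphi),\qquad\varphi\in C_c^\infty. \tag{2.3}$$
We say that $f_0$ satisfies a log-Sobolev inequality if $\Lambda<\infty$. The inequality then extends to $H$, since Ent is lower semicontinuous. If $-\nabla^2\log f_0\succeq mI$ with $m>0$, then $\Lambda\le1/m$ in every dimension. Finiteness of $\Lambda$ is preserved by bounded perturbations of $\log f_0$ (Bakry, Gentil, and Ledoux 2014, Chapter 5).

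We need four standard inequalities. Put $p=2+2/d$ and $\|\psi\|_p=\langle|\psi|^p\rangle^{1/p}$, and let $\varphi_B$ be the Lebesgue mean of $\varphi$ on a ball $B$. Then
$$\langle Va\rangle\le\mathrm{Ent}(a)+\langle a\rangle\log\langle e^V\rangle\qquad(a\ge0), \tag{2.4}$$
$$\mathrm{Ent}(\varphi^2)\le\mathrm{Ent}\big((\varphi-\langle\varphi\rangle)^2\big)+2\,\mathrm{Var}(\varphi), \tag{2.5}$$
$$\|(\varphi-\varphi_B)1_B\|_p^2\le C_B\langle\|\nabla\varphi\|^21_B\rangle, \tag{2.6}$$
$$\mathrm{Ent}(\psi^2)\le(d+1)\|\psi\|_p^2. \tag{2.7}$$
The first is the entropy inequality, and the second is Rothaus's lemma (Bakry, Gentil, and Ledoux 2014, Lemma 5.1.4). The third is the Sobolev-Poincaré inequality on a ball, where $f_0$ is bounded above and below. For the fourth, normalize $\langle\psi^2\rangle=1$. Jensen's inequality then gives $\mathrm{Ent}(\psi^2)\le\frac p{p-2}\log\|\psi\|_p^2$.

We also use Rellich's theorem, Harnack's inequality and interior regularity for elliptic equations with smooth coefficients (Gilbarg and Trudinger 2001).

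## 3. SCORE-BASED SHIRYAEV ALGORITHM WITH A SURROGATE SCORE

In this section, we define the family of algorithms and identify its increments. A learned score need not be a gradient, so we allow any smooth vector field $s$ as a surrogate. For $\lambda>0$, define
$$Z_{\lambda,s}(x)=\lambda\Big(\mathcal S_H(x,f_0)-\tfrac12\|s(x)\|^2-\operatorname{div}s(x)\Big).$$
We call this a *score-based increment with parameter $\lambda$*. When $s=\nabla\log g$ for a smooth positive function $g$, not necessarily integrable, we write
$$Z_{\lambda,g}=\lambda\big(\mathcal S_H(\cdot,f_0)-\mathcal S_H(\cdot,g)\big).$$
An increment is *calibrated* if $\mathsf E_\infty[e^Z]\le1$. This covers both tuning equations of Banerjee and Tarokh (2024).

Let $Lu=f_0^{-1}\operatorname{div}(f_0\nabla u)$ and $v=s-\nabla\log f_0$. Expanding the square gives
$$Z_{\lambda,s}=-\lambda\Big(\frac{\operatorname{div}(f_0v)}{f_0}+\frac{\|v\|^2}2\Big),\qquad Z_{\lambda,\,u^2f_0}=-2\lambda\,\frac{Lu}{u}. \tag{3.1}$$
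The ratio $Lu/u$ is the one that appears in the variational formula of Donsker and Varadhan (1975). The substantial implication in the next theorem is a form of the Allegretto-Piepenbrink theorem (Allegretto 1974; Piepenbrink 1974). We include the exhaustion proof of Fischer-Colbrie and Schoen (1980).

**Theorem 3.1.** *For a smooth function $Z$ and $\lambda>0$, the following are equivalent:*

(1) *$Z=Z_{\lambda,s}$ for a smooth vector field $s$.*

(2) *$\langle Z\varphi^2\rangle\le\lambda\,\mathcal E(\varphi)$ for all $\varphi\in C_c^\infty$.*

(3) *$Z=Z_{\lambda,g}$ for a smooth positive function $g$.*

*In this case, (2) holds for every $\varphi\in H$ with $\langle|Z|\varphi^2\rangle<\infty$.*

*Proof.* Clearly (3) implies (1). If (1) holds, then (3.1) and integration by parts give
$$\langle Z\varphi^2\rangle=\lambda\big\langle2\varphi\,\nabla\varphi\cdot v-\tfrac12\varphi^2\|v\|^2\big\rangle\le2\lambda\langle\|\nabla\varphi\|^2\rangle ,$$
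which is (2).

Assume (2). The operator $\mathcal L=-2\lambda L-Z$ has the nonnegative quadratic form $\lambda\mathcal E(\varphi)-\langle Z\varphi^2\rangle$. Its lowest Dirichlet eigenvalue on $B_k=\{\|x\|<k\}$ is strictly positive. Indeed, if it were zero, a nonnegative eigenfunction extended by zero would minimize the form on $B_{k+1}$. It would then solve $\mathcal Lu=0$ there while vanishing on an open set, contrary to Harnack's inequality.

Hence there is a smooth solution of $\mathcal Lu_k=0$ on $B_k$ with boundary value $1$. Testing the equation against the negative part of $u_k$ shows that $u_k\ge0$, and Harnack's inequality gives $u_k>0$. By Harnack's inequality and interior estimates, a subsequence of $u_k/u_k(0)$ converges locally, with all derivatives, to a positive solution of $\mathcal Lu=0$ on $\mathbb R^d$. By (3.1), $g=u^2f_0$ satisfies (3).

For the last claim, (2) extends by mollification to compactly supported $\varphi\in H$. Apply it to $\chi(x/R)\varphi(x)$, where $\chi$ is a smooth cutoff, and let $R\to\infty$. □

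The theorem gives $\lambda$ a statistical meaning. Suppose that the data follow $q$, while $f_0$ is a model fitted by score matching with error $\mathbb D_F(q\|f_0)$. Condition (2) says that the drift of $Z$ is at most $\lambda$ times this error. Score-based increments are *exactly* the smooth statistics with this property. Thus $\lambda$ bounds the sensitivity of the drift to score-matching error.

## 4. FALSE ALARM AND DELAY ANALYSIS

In this section, we analyze (2.1) for a continuous increment satisfying
$$\mathsf E_1|Z|<\infty,\qquad\mu:=\mathsf E_1[Z]+r>0. \tag{4.1}$$
The arguments for the first theorem are standard. The delay is averaged over the change point.

**Theorem 4.1.** *Assume (4.1).*

(1) *If $Z$ is calibrated, then $\mathrm{PFA}(\tau_A)\le1/(1+A)$.*

(2) *As $A\to\infty$, $\mathrm{ADD}(\tau_A)\sim\log A/\mu$.*

*In particular, a calibrated increment with $A=1/\alpha$ has $\mathrm{PFA}\le\alpha$ and*
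$$\mathrm{ADD}\sim\frac{|\log\alpha|}{\mathsf E_1[Z]+r}. \tag{4.2}$$

*Proof.* If $Z$ is calibrated, then $(1-\rho)^n(1+S_n)$ is a nonnegative $\mathsf P_\infty$-supermartingale starting at $1$. Optional stopping gives $(1+A)\,\mathsf E_\infty[(1-\rho)^{\tau_A}]\le1$, which is (1).

Let $W_n=\sum_{i\le n}(Z(X_i)+r)$. Then
$$S_n=\rho\sum_{k=1}^ne^{W_n-W_{k-1}}.$$
Under $\mathsf P_k$, the rule stops no later than the first $n\ge k$ with $W_n-W_{k-1}\ge\log(A/\rho)$. The law of this passage time, measured from $k$, does not depend on $k$. Its mean is asymptotic to $\log A/\mu$ by the elementary renewal theorem for random walks (Gut 2009, Chapter 3). This proves the upper bound in (2).

Under each $\mathsf P_k$, we have $W_n/n\to\mu$ and $\inf_jW_j>-\infty$ almost surely. Hence $\limsup n^{-1}\log S_n\le\mu$, and so $\liminf\tau_A/\log A\ge1/\mu$ almost surely. Fatou's lemma gives the lower bound. □

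We call $Z$ *first-order optimal* if it satisfies (4.1) and there are thresholds $A_\alpha$ with $\mathrm{PFA}(\tau_{A_\alpha})\le\alpha$ whose delay attains (2.2). No calibration is assumed in this definition. The next theorem is a Bayesian counterpart of a known fact about CUSUM, whose optimal rate requires an increment affine in $h$ (see, for example, Itkin 2026).

**Theorem 4.2.** *If $Z$ is first-order optimal, then $h=\kappa Z+(\kappa-1)r$ for some $\kappa>0$.*

*Proof.* By (4.1), $Z+r$ is bounded below by a positive constant on some ball. So $\mathrm{PFA}(\tau_A)>0$ for every $A$. As PFA is nonincreasing in $A$, it follows that $A=A_\alpha\to\infty$. Put $\kappa=(D_1+r)/\mu$. Optimality and Theorem 4.1(2) give
$$|\log\alpha|/\log A\to\kappa. \tag{4.3}$$

Let $q$ be a bounded, compactly supported density with $m:=\int qZ+r>0$. Fix $\epsilon>0$ and let $n=\lceil(1+\epsilon)\log A/m\rceil$. If the observations are i.i.d. from $q$, then with probability tending to one,
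$$W_n\ge\log(A/\rho),\qquad\sum_{i\le n}\log\frac{q(X_i)}{f_0(X_i)}\le n\,(D(q\|f_0)+\epsilon).$$
On this event $\tau_A\le n$. A change of measure gives, for small $\alpha$,
$$\alpha\ge(1-\rho)^n\,\mathsf P_\infty(\tau_A\le n)\ge\tfrac12\exp\{-n(D(q\|f_0)+r+\epsilon)\}.$$
Using (4.3) and letting $\epsilon\to0$, we obtain $\kappa m\le D(q\|f_0)+r$. This inequality is trivial when $m\le0$.

Thus $V=\kappa(Z+r)-r$ satisfies $\int qV\le D(q\|f_0)$ for all bounded, compactly supported densities $q$. Taking $q\propto f_0e^V1_B$ gives $\langle e^V1_B\rangle\le1$ for every ball $B$, so $\langle e^V\rangle\le1$. Also $\mathsf E_1[V]=D_1=\mathsf E_1[h]$. Therefore
$$\mathsf E_1\big[e^{V-h}-1-(V-h)\big]\le0.$$
The integrand is continuous and nonnegative, and it vanishes only where $V=h$. Hence $V=h$. □

## 5. EXACT OPTIMALITY OF THE SCORE-BASED SHIRYAEV ALGORITHM

In this section, we determine when a surrogate can remove all the loss. If (2.3) holds, then (2.4) and $\langle e^h\rangle=1$ give
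$$\langle h\varphi^2\rangle\le\mathrm{Ent}(\varphi^2)\le\Lambda\,\mathcal E(\varphi). \tag{5.1}$$
By Theorem 3.1, $h$ is then a score-based increment.

We first show that, under a moment condition, the surrogate can be specified without normalizing constants and tuned by the usual equation. Call a change *light-tailed* if $\langle e^{th}\rangle<\infty$ for all $t>0$.

**Theorem 5.1.** *Let $\Lambda<\infty$ and let $f_1$ be light-tailed. For each $\lambda>0$, the problem*
$$F(\lambda)=\max_q\Big\{\int qh\,dx-\lambda\,\mathbb D_F(q\|f_0)\Big\},$$
*over densities with finite Fisher divergence, has a unique solution $g_\lambda$. It is smooth and positive, it is determined by $\lambda$ and the scores of $f_0$ and $f_1$, and*
$$Z_{\lambda,g_\lambda}=h-F(\lambda). \tag{5.2}$$
*The equation $\mathsf E_\infty[\exp Z_{\lambda,g_\lambda}]=1$ has a unique solution $\lambda^*$. It lies in $(0,\Lambda]$ and satisfies $Z_{\lambda^*,g_{\lambda^*}}=h$.*

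*Proof.* Write $q=\varphi^2f_0$ with $\varphi\in H$ and $\langle\varphi^2\rangle=1$, and let $\bar h=1+h^+$. For a Borel set $E$ and $t>0$, (2.3) and (2.4) give
$$\langle\bar h1_E\varphi^2\rangle\le t^{-1}\big(\Lambda\mathcal E(\varphi)+\log\langle e^{t\bar h1_E}\rangle\big). \tag{5.3}$$
With $E=\mathbb R^d$ and $t=2\Lambda/\lambda$, this bounds the objective by $C-\lambda\mathcal E(\varphi)/2$. So the supremum is finite, and a maximizing sequence $\varphi_n\ge0$ is bounded in $H$. A subsequence converges to some $u\ge0$ weakly in $H$, strongly in $L^2_{\rm loc}$ and almost everywhere.

Apply (5.3) with $E=\{\|x\|>R\}$, and let first $R$ and then $t$ tend to infinity. This shows that $\sup_n\langle\bar h1_E\varphi_n^2\rangle\to0$ as $R\to\infty$. Hence $\langle u^2\rangle=1$ and $\langle h^+\varphi_n^2\rangle\to\langle h^+u^2\rangle$. Fatou's lemma for $h^-$ and weak lower semicontinuity of $\mathcal E$ show that $u$ is a maximizer.

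Perturbing any nonnegative maximizer by functions in $C_c^\infty$ gives, in the weak sense,
$$2\lambda Lu+hu=F(\lambda)u.$$
So $u$ is smooth, and it is positive by Harnack's inequality. Now (3.1) gives (5.2) with $g_\lambda=u^2f_0$.

For positive $u_1,u_2$, the Cauchy-Schwarz inequality gives
$$\Big\|\nabla\sqrt{u_1^2+u_2^2}\Big\|^2\le\|\nabla u_1\|^2+\|\nabla u_2\|^2, \tag{5.4}$$
with equality everywhere only if $u_1/u_2$ is constant. The average of two distinct maximizing densities would therefore be strictly better, which proves uniqueness. The scores determine $\mathbb D_F(\cdot\|f_0)$, and they determine $h$ up to an additive constant. Such a constant does not affect the maximizer.

The function $F$ is convex and finite on $(0,\infty)$, hence continuous. Since $h$ is not constant, neither is $u$. Thus $\mathcal E(u)>0$, and testing with $u$ at a smaller parameter shows that $F$ is strictly decreasing. Testing with a function supported in $\{h>0\}$ shows that $F(\lambda)>0$ for small $\lambda$. By (5.1), $F(\Lambda)\le0$. So $F$ has a unique zero, which lies in $(0,\Lambda]$. Finally, $\mathsf E_\infty[\exp Z_{\lambda,g_\lambda}]=e^{-F(\lambda)}$. □

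The following is our main result.

**Theorem 5.2.** *For a smooth positive density $f_0$ on $\mathbb R^d$, the following are equivalent:*

(1) *$f_0$ satisfies a log-Sobolev inequality.*

(2) *For every change, there are $\lambda>0$ and a smooth positive function $g$ such that*
$$\lambda\big(\mathcal S_H(x,f_0)-\mathcal S_H(x,g)\big)=\log\frac{f_1(x)}{f_0(x)}\qquad\text{for all }x. \tag{5.5}$$

(3) *For every light-tailed change, (5.5) holds for some $\lambda>0$ and some smooth positive probability density $g$.*

(4) *For some $\rho\in(0,1)$, every light-tailed change admits a first-order optimal score-based increment.*

*When these hold, $\lambda=\Lambda$ works in (2) for all changes. Under (5.5), the score-based algorithm coincides with the Shiryaev algorithm for every $\rho$ and every threshold.*

*Proof.* By (5.1) and Theorem 3.1, (1) implies (2) with $\lambda=\Lambda$. By Theorem 5.1, (1) implies (3). By Theorem 4.1, each of (2) and (3) implies (4). It remains to derive (1) from (4).

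*Step 1.* We claim that for some $C$,
$$\mathrm{Ent}(\varphi^2)\le C\,(1+\mathcal E(\varphi))\qquad\text{for all }\varphi\in C_c^\infty\text{ with }\langle\varphi^2\rangle=1. \tag{5.6}$$
For such $\varphi$ and the ball $B=\{\|x\|<n+1\}$, inequalities (2.6) and (2.7) give
$$\langle1_B\,\varphi^2\log\varphi^2\rangle\le\mathrm{Ent}(\varphi^21_B)\le(d+1)\|\varphi1_B\|_p^2\le C_n(1+\mathcal E(\varphi)).$$
If (5.6) fails, we can choose normalized $\varphi_n\in C_c^\infty$ with $\mathrm{Ent}(\varphi_n^2)\ge(C_n+n2^n)(1+\mathcal E(\varphi_n))$. Then
$$\big\langle1_{\{\|x\|\ge n+1\}}\,\varphi_n^2\log(1+\varphi_n^2)\big\rangle\ge n2^n\,(1+\mathcal E(\varphi_n)). \tag{5.7}$$

Let $\chi_n:\mathbb R^d\to[0,1]$ be smooth, equal to $0$ for $\|x\|\le n$ and to $1$ for $\|x\|\ge n+1$. Define
$$U=\sum_{n\ge1}2^{-n}\chi_n\log(1+\varphi_n^2).$$
The sum is locally finite, so $U$ is smooth. It is nonnegative and nonconstant. Given $t>0$, choose $N$ with $t\le2^N$. The first $N$ terms of $U$ are bounded. For the remaining terms, convexity gives
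$$\Big\langle\exp\Big(t\sum_{n>N}2^{-n}\chi_n\log(1+\varphi_n^2)\Big)\Big\rangle\le\sum_{n>N}2^{N-n}\langle1+\varphi_n^2\rangle=2.$$
Therefore $f_1=f_0e^U/\langle e^U\rangle$ is a light-tailed change. By (5.7),
$$\langle h\varphi_n^2\rangle\ge n\,(1+\mathcal E(\varphi_n))-\log\langle e^U\rangle.$$
On the other hand, (4) and Theorems 4.2 and 3.1 provide fixed $\kappa$ and $\lambda$ such that
$$\langle h\varphi_n^2\rangle\le\kappa\lambda\,\mathcal E(\varphi_n)+(\kappa-1)r.$$
These bounds are incompatible for large $n$, which proves (5.6).

*Step 2.* We tighten (5.6) by a standard argument. By homogeneity and density,
$$\mathrm{Ent}(\varphi^2)\le C\big(\langle\varphi^2\rangle+\mathcal E(\varphi)\big),\qquad\varphi\in H. \tag{5.8}$$
Let $t=2(C+1)$, and choose a ball $B$ with $\log\langle e^{t1_{B^c}}\rangle\le1$. By (2.4),
$$t\langle\varphi^21_{B^c}\rangle\le(C+1)\langle\varphi^2\rangle+C\mathcal E(\varphi).$$
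Hence
$$\langle\varphi^2\rangle\le\mathcal E(\varphi)+2\langle\varphi^21_B\rangle. \tag{5.9}$$
Applying this to $\varphi-\varphi_B$ and using (2.6), we obtain the Poincaré inequality $\mathrm{Var}(\varphi)\le C'\mathcal E(\varphi)$. Now (2.5), together with (5.8) for $\varphi-\langle\varphi\rangle$, gives
$$\mathrm{Ent}(\varphi^2)\le(C+2)\mathrm{Var}(\varphi)+C\mathcal E(\varphi)\le\big((C+2)C'+C\big)\mathcal E(\varphi).$$
This is (1). □

For bounded log-likelihood ratios, the Poincaré inequality plays the same role. The second half of the next proof is the Lyapunov argument of Bakry et al. (2008).

**Theorem 5.3.** *Equation (5.5) has a solution $(\lambda,g)$ for every change with bounded $h$ if and only if $\mathrm{Var}(\varphi)\le C\mathcal E(\varphi)$ on $H$ for some finite $C$.*

*Proof.* Assume the Poincaré inequality, and let $|h|\le M$ and $\delta=-\langle h\rangle=D(f_0\|f_1)>0$. With $m=\langle\varphi\rangle$,
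$$\langle h\varphi^2\rangle\le-\delta m^2+2M|m|\sqrt{\mathrm{Var}(\varphi)}+M\,\mathrm{Var}(\varphi)\le(M^2/\delta+M)\,C\,\mathcal E(\varphi).$$
So Theorem 3.1 applies.

Conversely, choose a change for which $h$ equals a small constant $c>0$ outside a ball $B$. If (5.5) holds, Theorem 3.1 gives
$$c\langle\varphi^2\rangle\le\lambda\mathcal E(\varphi)+C\langle\varphi^21_B\rangle,\qquad\varphi\in H.$$
As with (5.9), this implies the Poincaré inequality. □

We make three remarks on these results.

1. Under (5.5), the score-based CUSUM algorithm is the classical CUSUM algorithm. It is therefore exactly optimal for Lorden's criterion (Moustakides 1986).
2. An exact surrogate minimizes a modified score-matching loss. When $\mathsf E_1|Z_{\lambda,s}|<\infty$, write $Z=Z_{\lambda,s}$ and observe that
$$\mathsf E_\infty[e^{Z}]-\mathsf E_1[Z]=1-D_1+\mathsf E_1\big[e^{Z-h}-1-(Z-h)\big].$$
The left side is the criterion of Nguyen, Wainwright, and Jordan (2010). Here it is a score-matching loss on post-change data plus a penalty on pre-change data. For $\lambda\ge\Lambda$, its minimizers over $s$ are exactly the fields with $Z_{\lambda,s}=h$.
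3. An exact surrogate reveals the ratio of the normalizing constants. We do not claim that it is cheaper to compute than that ratio.

## 6. THE BEST DELAY FOR A GIVEN TUNING PARAMETER

In this section, we assume no functional inequality. We fix the sensitivity $\lambda$ and optimize the surrogate. By (4.2), the relevant information number is
$$I(\lambda)=\sup\big\{\mathsf E_1[Z_{\lambda,s}]:\ \mathsf E_\infty[\exp Z_{\lambda,s}]\le1\big\}.$$
The expectations are well defined in $[-\infty,\infty)$, because $Z\le h+e^{Z-h}$ and the right side is $f_1$-integrable.

**Theorem 6.1.** *For every $f_0$, every change $f_1$ and every $\lambda>0$,*
$$I(\lambda)=\inf\Big\{\theta\,D(q_1\|f_0)+(1-\theta)\,\lambda\,\mathbb D_F(q_2\|f_0):\ f_1=\theta q_1+(1-\theta)q_2\Big\}. \tag{6.1}$$
*The infimum is over $\theta\in[0,1]$ and densities $q_1,q_2$, with the convention $0\cdot\infty=0$. The supremum defining $I(\lambda)$ is approached by bounded increments.*

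*Proof.* For a finite signed measure $\eta$ on $\mathbb R^d$, define
$$G(\eta)=\inf\big\{\mathrm{Ent}(a)+\lambda\mathcal E(\sqrt b):\ a,b\ge0,\ \eta=(a+b)f_0\,dx\big\},$$
with $\inf\emptyset=\infty$. The right side of (6.1) is $G(f_1dx)$.

Let $Z$ be a calibrated score-based increment with parameter $\lambda$ and $\mathsf E_1[Z]>-\infty$. If $e^h=a+b$, then (2.4) and Theorem 3.1 give
$$\mathsf E_1[Z]=\langle Za\rangle+\langle Zb\rangle\le\mathrm{Ent}(a)+\lambda\mathcal E(\sqrt b).$$
Thus $I(\lambda)\le G(f_1dx)$.

For the converse, give the finite signed measures the weak topology induced by the space $C_b$ of bounded continuous functions. Both $\mathrm{Ent}(a)$ and $\mathcal E(\sqrt b)$ are nonnegative, positively homogeneous and subadditive. For the latter, this follows from (5.4), which also holds for nonnegative Sobolev functions. Hence $G$ has the same properties.

We show that $G$ is lower semicontinuous. The cone of positive measures is closed and metrizable, so it suffices to consider sequences. Let $\eta_n\to\eta$, where $\eta_n=(a_n+b_n)f_0dx$ and
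$$\mathrm{Ent}(a_n)+\lambda\mathcal E(\sqrt{b_n})\le c+1/n.$$
Both parts are dominated by $\eta_n$, so they are bounded and tight. Along a subsequence, they converge to measures whose sum is $\eta$. By weak lower semicontinuity of relative entropy, the first limit has the form $af_0dx$ with $\mathrm{Ent}(a)\le\liminf\mathrm{Ent}(a_n)$. The sequence $\sqrt{b_n}$ is bounded in $H$. By Rellich's theorem, the second limit has the form $bf_0dx$, with $\mathcal E(\sqrt b)\le\liminf\mathcal E(\sqrt{b_n})$ along a further subsequence. Thus $G(\eta)\le c$.

By the Fenchel-Moreau theorem, a proper lower semicontinuous sublinear function is the supremum of its continuous linear minorants. So, given $\epsilon>0$, there is $V\in C_b$ such that
$$\int V\,d\eta\le G(\eta)\ \text{ for all }\eta,\qquad\mathsf E_1[V]\ge G(f_1dx)-\epsilon.$$
The choice $\eta=e^Vf_0dx$ gives $\langle Ve^V\rangle\le\mathrm{Ent}(e^V)$, that is, $\langle e^V\rangle\le1$. The choice $\eta=\varphi^2f_0dx$ gives $\langle V\varphi^2\rangle\le\lambda\mathcal E(\varphi)$.

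Take a smooth $Z$ with $V-\epsilon\le Z\le V$. It inherits both inequalities, so it is calibrated and, by Theorem 3.1, score-based with parameter $\lambda$. Its drift is at least $G(f_1dx)-2\epsilon$. □

Taking $\theta=1$ and $\theta=0$ in (6.1) gives
$$I(\lambda)\le\min\{D_1,\ \lambda\,\mathbb D_F(f_1\|f_0)\}. \tag{6.2}$$
Whenever the plug-in increment is calibrated and has its usual drift $\lambda\mathbb D_F(f_1\|f_0)$, it is therefore optimal *for that value of $\lambda$*. In that case, the loss can be reduced only by moving to larger $\lambda$, with a different surrogate.

**Corollary 6.2.** *Let $f_0$ be any smooth positive density.*

(1) *For every change, $I(\lambda)\uparrow D_1$ as $\lambda\to\infty$.*

(2) *$I(\lambda)=D_1$ if and only if (5.5) has a solution $g$ with this $\lambda$.*

(3) *With the convention $\lambda/\infty=0$,*
$$\inf_{f_1}\frac{I(\lambda)}{D(f_1\|f_0)}=\min\Big\{1,\frac\lambda\Lambda\Big\}.$$
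*The infimum is the same over all changes and over changes with bounded $h$.*

*Proof.* (1) Monotonicity is clear from (6.1). Take decompositions $e^h=a_n+b_n$ within $1/n$ of the infimum at $\lambda=n$. By (6.2), $\mathcal E(\sqrt{b_n})\to0$. Along a subsequence, $b_n$ therefore converges almost everywhere to a constant $c$. The convergence also holds in $L^1(f_0)$, since $b_n\le e^h$. As $\mathrm{Ent}(c)=0$, subadditivity and lower semicontinuity give
$$D_1=\mathrm{Ent}(e^h)\le\mathrm{Ent}(e^h-c)\le\liminf\mathrm{Ent}(a_n)\le\lim_nI(n).$$

(2) If (5.5) holds, then $I(\lambda)=D_1$ by (6.2). Conversely, let $Z_n$ be calibrated score-based increments with parameter $\lambda$ and $\mathsf E_1[Z_n]\to D_1$. Then
$$\mathsf E_1\big[e^{Z_n-h}-1-(Z_n-h)\big]\to0.$$
Since $e^y-1-y\ge\frac14\min\{y^2,|y|\}$, it follows that $Z_n\to h$ in $L^1(f_1)$, and hence in $L^1_{\rm loc}$. Condition (2) of Theorem 3.1 passes to the limit.

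(3) Let $t=\min\{1,\lambda/\Lambda\}$. If $t>0$, the increment $th$ is calibrated by Jensen's inequality. By (5.1) and Theorem 3.1, it is score-based with parameter $\lambda$. So $I(\lambda)\ge tD_1$, and this also holds when $t=0$.

For the reverse bound, take a nonzero $\varphi\in C_c^\infty$ and let $f_1\propto(\varphi^2+\epsilon)f_0$. This change has bounded $h$, and $\mathcal E(\sqrt{\varphi^2+\epsilon})\le\mathcal E(\varphi)$. By (6.2),
$$\frac{I(\lambda)}{D_1}\le\min\Big\{1,\ \frac{\lambda\,\mathcal E(\varphi)}{\mathrm{Ent}(\varphi^2+\epsilon)}\Big\}.$$
Let $\epsilon\to0$ and take the infimum over $\varphi$. □

In particular, $\Lambda$ is the smallest parameter for which every change has an exact surrogate. The plug-in increment has no comparable guarantee, even when $f_0$ is standard Gaussian.

**Proposition 6.3.** *Let $f_1$ be a change with $\mathbb D_F(f_1\|f_0)<\infty$. There are changes $f_{1,k}$ such that $\sup_x|\log(f_{1,k}/f_1)|\to0$ and $D(f_{1,k}\|f_0)\to D_1$, while every calibrated plug-in increment for $f_{1,k}$ has post-change drift at most $C/k$ for large $k$.*

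*Proof.* Let $\chi\in C_c^\infty$ equal $1$ on a ball $B$. Define $f_{1,k}=f_0e^{h_k}$, where
$$h_k=h+k^{-1}\chi(x)\cos(kx_1)-c_k$$
and $c_k=O(1/k)$ normalizes the density. The two stated limits follow, and $\mathbb D_F(f_{1,k}\|f_0)$ is bounded in $k$.

By (3.1), the plug-in increment on $B$ is
$$\lambda\big(-Lh_k-\tfrac12\|\nabla h_k\|^2\big)=\lambda\big(k\cos(kx_1)+O(1)\big).$$
The set $B\cap\{\cos(kx_1)\ge1/2\}$ has $f_0$-probability bounded away from zero for large $k$. Calibration therefore forces $\lambda=O(1/k)$. The claim follows from (6.2). □

## 7. PERFORMANCE FOR GAUSSIAN RANDOM VARIABLES

We now give two examples in which the surrogate is explicit.

First let $f_0=\mathcal N(0,\Sigma)$ and $f_1=\mathcal N(m,\Sigma)$, with $m\neq0$. For $g=\mathcal N(b,\Sigma)$,
$$Z_{\lambda,g}(x)=\lambda\big(b^\top\Sigma^{-2}x-\tfrac12b^\top\Sigma^{-2}b\big).$$
The plug-in choice $b=m$ is calibrated when $\lambda\le m^\top\Sigma^{-2}m/m^\top\Sigma^{-3}m$. At the largest such $\lambda$, the ratio of its drift to $D_1$ is
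$$\frac{(m^\top\Sigma^{-2}m)^2}{(m^\top\Sigma^{-1}m)(m^\top\Sigma^{-3}m)}.$$
By the Kantorovich inequality, the minimum of this ratio over $m$ is $4K/(1+K)^2$, where $K$ is the condition number of $\Sigma$. In contrast, the choice
$$\lambda=\frac{\|m\|^2}{m^\top\Sigma^{-1}m},\qquad b=\frac{\Sigma m}{\lambda}$$
gives $Z_{\lambda,g}=h$. When $\Sigma=I$, this reduces to $\lambda=\Lambda=1$ and $g=f_1$. This recovers the example of Banerjee and Tarokh (2024), in which the true score happens to be an exact surrogate.

Next let $f_0=\mathcal N(0,1)$ and $f_1=\mathcal N(0,\sigma^2)$, with $\sigma\ne1$. For $g(x)=e^{-\beta x^2/2}$,
$$Z_{\lambda,g}(x)=\lambda\big(\tfrac12(1-\beta^2)x^2-1+\beta\big).$$
This equals $h(x)=\frac12(1-\sigma^{-2})x^2-\log\sigma$ when
$$\beta=\frac{1-\sigma^{-2}}{\log\sigma}-1,\qquad\lambda=\frac{\log\sigma}{1-\beta}>0.$$
For large $\sigma$, we have $\beta<0$, so this surrogate is not integrable. Its Hyvärinen score is nevertheless well defined.

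## 8. WEIGHTED SCORES FOR ARBITRARY PRE-CHANGE DENSITIES

In this section, we remove the log-Sobolev assumption by weighting the score. For a smooth function $w>0$, let
$$\mathcal S_w(x,g)=\tfrac12w\|\nabla\log g\|^2+\operatorname{div}(w\nabla\log g).$$
This is the diffusion-Hyvärinen score of Moushegian, Banerjee, and Tarokh (2026) with matrix $\sqrt w\,I$. With the true post-change score, they show that some pairs of densities admit no exact weight. With a surrogate, one scalar weight serves all changes from a given $f_0$.

**Theorem 8.1.** *For every smooth positive density $f_0$, there is a smooth $w>0$ with the following property. For every change $f_1$, there is a smooth $g>0$ such that*
$$\mathcal S_w(x,f_0)-\mathcal S_w(x,g)=\log\frac{f_1(x)}{f_0(x)}\qquad\text{for all }x.$$

*Proof.* Identities (3.1) and the proof of Theorem 3.1 carry over with $Lu$ replaced by $f_0^{-1}\operatorname{div}(wf_0\nabla u)$ and $\mathcal E(\varphi)$ replaced by $2\langle w\|\nabla\varphi\|^2\rangle$. As in (5.1), it therefore suffices to find $w$ such that
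$$\mathrm{Ent}(\varphi^2)\le2\langle w\|\nabla\varphi\|^2\rangle,\qquad\varphi\in C_c^\infty. \tag{8.1}$$

Cover $\mathbb R^d$ by the open balls of radius $d$ centered at the lattice points. Enumerate them as $B_1,B_2,\dots$ so that each $B_j$ with $j\ge2$ meets an earlier ball $B_{\pi(j)}$. Let $c_j=\varphi_{B_j}$. On $B_j$, following the chain $j,\pi(j),\dots,1$ gives
$$|\varphi-c_1|\le|\varphi-c_j|+\sum_{i\ge2}|c_i-c_{\pi(i)}|.$$
Hence
$$\|\varphi-c_1\|_p\le\sum_j\|(\varphi-c_j)1_{B_j}\|_p+\sum_{i\ge2}|c_i-c_{\pi(i)}|.$$
Averaging over $B_i\cap B_{\pi(i)}$ bounds $|c_i-c_{\pi(i)}|$ by a constant, depending on $i$, times the sum of the two corresponding terms of the first series. Each ball meets finitely many others. By (2.6), there are thus constants $C_j$, independent of $\varphi$, such that
$$\|\varphi-c_1\|_p^2\le\Big(\sum_jC_j\langle\|\nabla\varphi\|^21_{B_j}\rangle^{1/2}\Big)^2\le\sum_j2^jC_j^2\,\langle\|\nabla\varphi\|^21_{B_j}\rangle.$$
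By (2.5) and (2.7),
$$\mathrm{Ent}(\varphi^2)\le(d+3)\|\varphi-\langle\varphi\rangle\|_p^2\le4(d+3)\|\varphi-c_1\|_p^2.$$
The function $2(d+3)\sum_j2^jC_j^21_{B_j}$ is locally bounded. Any smooth positive $w$ above it satisfies (8.1). □

## 9. CONCLUSION

We studied the score-based Shiryaev algorithm for smooth positive densities, treating the post-change score as a design variable. The algorithm can be made exactly Bayes optimal for every change precisely when the pre-change density satisfies a log-Sobolev inequality. For bounded log-likelihood ratios, the Poincaré inequality characterizes when the increment can be made exact. For arbitrary pre-change densities, the optimal drift can be approached by increasing $\lambda$, and it can be attained with a weighted score. At a fixed $\lambda$, which bounds the sensitivity to score-matching error, the best calibrated drift is the convex envelope (6.1) of the Kullback-Leibler and scaled Fisher divergences. We have not addressed the sample size or computation needed to learn a good surrogate.
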